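\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LS}{L_{\mathrm{S}}}
\newcommand{\simp}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Learning To Help with Few Scores:\\ Convex Surrogates of Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning to help, a rejector and a server model are trained to support a client classifier that cannot be changed. The convex surrogate loss of Wu and Sarwate covers two classes, and its calibration requires the unknown conditional error rate of the client. Its multi-class successor uses one server score per class and is not jointly convex. We give a smooth, jointly convex surrogate for any number $K$ of classes. It uses no knowledge of the distribution, and its excess risk bounds the true excess risk linearly. If a request costs $c_e<1$ and a server error costs a further $c_1>1-c_e$, the server outputs only $2k-1$ scores, where $k=\lfloor c_1/(c_e+c_1-1)\rfloor$ does not depend on $K$. A topological argument shows that no calibrated convex surrogate uses fewer once $K\ge 2k+2$. For classification with abstention cost at most $1/2$, we also lower the known prediction dimension from $\lceil\log_2K\rceil$ to $2$, which is optimal for $K\ge3$.
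\end{abstract}

\section{Introduction}

A device with a built-in classifier may stay in service long after better models appear. One way to keep it useful is to let it send selected inputs to an edge server, paying for each request in latency, energy or money. The device then needs a rule for when to ask, and the server needs a model with which to answer.

Wu and Sarwate~\cite{ws} formalized this as \emph{learning to help}: the client $m(x)$ is fixed, while a rejector $r(x)$ and a server $e(x)$ are trained together. Their calibration theorem~\cite[Theorem~2]{ws} concerns a convex and differentiable surrogate loss for binary labels, with a parameter that must be set at each $x$ from the unknown probability $P(m(X)\ne Y\mid X=x)$. A later loss~\cite{wl} removes this parameter and handles $K$ classes, but it gives up joint convexity and requires $K$ scores from the server.

In this paper we ask how many server scores a jointly convex, calibrated loss needs. Ordinary classification needs $K-1$~\cite{ra}. A helper has an easier task, because its answer is worth buying only if that answer has high probability. Every label of high probability appears in a short list of quantiles of the label index. We show that a single convex loss can find this list and choose among its entries at the same time.

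Our contributions are the following.
\begin{itemize}
\item We construct a $C^\infty$, jointly convex upper bound on the system loss whose parameters depend only on the costs and which satisfies a linear excess risk bound (Theorem~\ref{thm:upper}). When a wrong remote answer costs more than a wrong local one, its dimension is independent of $K$.
\item We prove a lower bound for all calibrated convex surrogates (Theorem~\ref{thm:lower}). It matches the construction exactly for large $K$, and to within two scores for all $K$ and all costs.
\item For classification with abstention cost $\alpha$, we determine the smallest dimension of a calibrated convex surrogate for all $K$ and all $\alpha$ outside the sequence $2/3,3/4,4/5,\dots$, and to within two on that sequence (Theorem~\ref{thm:abstain}). This improves the logarithmic bound of~\cite{rta} for $\alpha\le1/2$ and treats the range $\alpha>1/2$ left open there.
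\end{itemize}

\section{Problem Formulation}

\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $\simp_K$ for the probability vectors on $[K]$, $\delta_j$ for the point mass at $j$, and $t_+=\max(t,0)$.

An example consists of a feature $X$, a label $Y\in[K]$ with $K\ge2$, and the client's prediction $M\in[K]$. The system takes an action $a\in\{0\}\cup[K]$. Action $0$ keeps the input on the client. Action $j\in[K]$ sends it to the server, which answers $j$. The generalized 0-1 loss of~\cite{ws,wl} is
\begin{equation}\label{eq:loss}
L(0,y,m)=\ind_{m\ne y},\qquad L(j,y,m)=c_e+c_1\ind_{j\ne y}.
\end{equation}
We assume $c_1>0$ and $0\le c_e<1$, since for $c_e\ge1$ action $0$ is always optimal.

The rejector outputs a number $r(x)\in\R$ and the server outputs $d$ scores $e(x)\in\R^d$. A decoder $\psi\colon\R^d\to[K]$ turns the scores into a label, so the action is
\[
a(r,e)=\begin{cases}0,&r>0,\\ \psi(e),&r\le0.\end{cases}
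\]
The risk is $R(r,e)=\E\,L\big(a(r(X),e(X)),Y,M\big)$, and $R^B$ is the least risk of any measurable rule that chooses an action from $X$.

A \emph{convex surrogate} is a decoder together with a function $\LS(r,e,y,m)\in[0,\infty)$ that is jointly convex in $(r,e)$ on a convex set $U\subseteq\R\times\R^d$. We denote its risk by $R_{\mathrm S}(r,e)$, and the infimum of that risk over measurable $(r,e)$ by $R_{\mathrm S}^*$. For a law $p$ of $(Y,M)$, thought of as the conditional law given $X=x$, put
\[
C_p(a)=\E_p L(a,Y,M),\qquad \Phi_p(r,e)=\E_p\LS(r,e,Y,M).
\]
An action is \emph{optimal} for $p$ if it minimizes $C_p$. Following~\cite{ra}, the surrogate is \emph{calibrated} if for every $p$
\begin{equation}\label{eq:cal}
\inf\{\Phi_p(r,e): a(r,e)\text{ is not optimal for }p\}>\inf\Phi_p .
\end{equation}
Let $d^*$ be the least $d$ for which a calibrated convex surrogate exists. It depends on $K$, $c_e$ and $c_1$.

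\section{Related Work}

\subsection{Learning to Reject}
The Bayes rule for rejection at a fixed cost is due to Chow~\cite{chow}. Bartlett and Wegkamp~\cite{bw} gave a convex surrogate for binary labels, and Cortes, DeSalvo and Mohri~\cite{cdm} trained a separate rejector function. Ni et al.~\cite{ni} identified obstacles to calibrating a separate rejector with many classes. Mao, Mohri and Zhong~\cite{mmz} later obtained consistency bounds in that setting, with one score per class.

Ramaswamy and Agarwal~\cite{ra} defined the convex calibration dimension of a loss. For abstention cost $\alpha\le1/2$, Ramaswamy, Tewari and Agarwal~\cite{rta} bounded it by $\lceil\log_2K\rceil$, using a piecewise linear loss on binary codes of the labels. Their result is the closest to ours, and it is the best earlier upper bound we know. Finocchiaro, Frongillo and Waggoner gave lower bounds for general convex surrogates~\cite{ffw21} and for the narrower class of embeddings~\cite{ffw20}. Nueve et al.~\cite{nueve} reduce the dimension of ordinary classification by restricting the distribution. We place no restriction on the distribution.

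\subsection{Learning to Defer and Learning to Help}
Consistent losses for deferring to a fixed expert~\cite{ms,vn} use $K$ class scores and a deferral score. For learning to help, the stage-switching loss of Wu et al.~\cite{wl} uses $K$ server scores. It contains the indicator that the server is correct, so it is not jointly convex, and its consistency theorem concerns exact minimizers. Liu et al.~\cite{liu} train $T$ classifiers together with a router, in a model where each classifier may see additional features. They prove a linear excess risk bound with constant $T(K-1)$ for a loss that multiplies routing weights by $K$-class hinge losses.

\subsection{Techniques}
Our loss uses the sum-zero scores of Lee, Lin and Wahba~\cite{llw} and a smoothed form of the quantile loss~\cite{kb}. That a smooth loss with a linear piece can have a linear excess risk bound is known from Cao et al.~\cite{cao} and Mohri and Zhong~\cite{mz}. That frequent items appear among evenly spaced quantiles is folklore in data stream algorithms. The new step is to couple the quantile search with the choice of action while keeping joint convexity. Our lower bound uses the topological Radon theorem~\cite{bb}. It also uses the device of appending the distance to a skeleton, by which Gromov~\cite{gromov} and Blagojevi\'c, Frick and Ziegler~\cite{bfz} derive the van Kampen--Flores theorem.

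\section{Learning to Help with Few Server Scores}

The assumptions used by each result are collected in Appendix~\ref{app:assume}.

\subsection{Bayes-optimal decision rules}
Let $\eta_j=P_p(Y=j)$. By~\eqref{eq:loss},
\[
C_p(0)=P_p(M\ne Y),\qquad C_p(j)=c_e+c_1(1-\eta_j).
\]
As in~\cite{ws,wl}, the Bayes rule compares the client with a most likely label. Since $C_p(0)\le1$, we have
\begin{equation}\label{eq:heavy}
C_p(j)<C_p(0)\ \Longrightarrow\ \eta_j>\tau,\qquad\text{where }\ \tau:=\frac{c_e+c_1-1}{c_1}<1.
\end{equation}
Throughout, $k=\lfloor1/\tau\rfloor$ if $\tau>0$, and $k=\infty$ otherwise. When errors on the two sides are weighted equally, that is $c_1=1$, the threshold $\tau$ equals the request cost $c_e$.

\subsection{Dimension Bound}
We first bound the number of scores from below. The surrogate need not be smooth or piecewise linear, and its minimum need not be attained.

\begin{theorem}\label{thm:lower}
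Every calibrated convex surrogate has $d\ge\min\{K-3,\,2k-1\}$. This remains true if calibration is required only for the constant client $M=K$ and the decoder is allowed to depend on $r$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The idea is that when asking for help and staying local are equally good, convexity gives near-minimizers with $r=0$. If $d$ is too small, two such laws with disjoint sets of best answers must share a near-minimizer, and the decoder fails on one of them.

\subsection{Surrogate Loss}
Fix a nondecreasing $C^\infty$ function $g$ with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. Define the smooth hinge $h(s)=\int_{-\infty}^s g(t+2)\,dt$. It is convex and satisfies
\begin{equation}\label{eq:h}
0\le h'\le1,\qquad h=0\text{ on }(-\infty,-2],\qquad h'=1\text{ on }[-1,\infty),\qquad h(0)\ge1 .
\end{equation}

Suppose $\tau>0$. The server has $k$ slots, and slot $i$ holds a location $u_i$ and a weight $w_i$, where $\sum_{i=1}^kw_i=0$. Thus $e=(w,u)$ has $2k-1$ free coordinates. The decoder picks a slot $i$ of largest weight and returns an element of $[K]$ nearest to $u_i$, breaking ties toward smaller indices. The numbering of the labels is arbitrary. Put
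\begin{align*}
b(z)&=(3k+3)\,g(2-4|z|),\\
A_i(z)&=2\Gamma\sqrt{1+z^2}+\Lambda\left(\int_{-\infty}^z g(8t+1)\,dt-\frac{i}{k+1}\,z\right),
\end{align*}
with the constants
\[
\gamma=\tau-\frac1{k+1}>0,\qquad \Gamma=c_1\|b''\|_\infty,\qquad
\Lambda=\frac2\gamma\Big(c_1\|b'\|_\infty+2\Gamma+8(c_e+c_1)\Big).
\]
The bump $b$ is smooth and nonnegative. It equals $3k+3$ for $|z|\le1/4$ and vanishes for $|z|\ge1/2$. Our surrogate is
\begin{equation}\label{eq:short}
\LS(r,e,y,m)=\ind_{m\ne y}\,h(kr)+\sum_{i=1}^k\Big[c_e\,h(w_i-r)+c_1\,h\big(w_i-r-b(u_i-y)\big)+A_i(u_i-y)\Big].
\end{equation}
The term $A_i$ pulls $u_i$ toward the $i/(k+1)$ quantile of $Y$. The bump waives the error charge of a slot that sits on the true label. That term is not convex by itself, but the curvature of $A_i$ compensates for it.

If $\tau\le0$ or $K$ is small, we give each label its own slot. Then $e=w\in\R^K$ with $\sum_jw_j=0$, so $d=K-1$. The decoder returns the first label of largest weight, and
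\begin{equation}\label{eq:full}
\LS(r,e,y,m)=\ind_{m\ne y}\,h(Kr)+\sum_{j=1}^K(c_e+c_1\ind_{j\ne y})\,h(w_j-r).
\end{equation}
This simpler loss combines the ideas of~\cite{llw} and~\cite{mz} directly.

\begin{theorem}[Calibration with a linear excess risk bound]\label{thm:upper}
Let $\LS$ be given by~\eqref{eq:short} with $\tau>0$, or by~\eqref{eq:full} with any $\tau$.
\begin{enumerate}
\item $\LS$ is $C^\infty$ and jointly convex in $(r,e)$, and $\LS(r,e,y,m)\ge L(a(r,e),y,m)$.
\item For every law $p$ and every $(r,e)$,
\begin{equation}\label{eq:point}
C_p(a(r,e))-\min_aC_p(a)\le\Phi_p(r,e)-\inf\Phi_p .
\end{equation}
Hence $\LS$ is calibrated, and for every distribution and all measurable $r$ and $e$,
\begin{equation}\label{eq:excess}
R(r,e)-R^B\le R_{\mathrm S}(r,e)-R^*_{\mathrm S}.
\end{equation}
\item The gradient and Hessian of~\eqref{eq:short} are bounded by constants that depend only on $c_e$, $c_1$ and $g$.
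\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:upper}. The two theorems combine as follows.

\begin{corollary}\label{cor:main}
For all $K$ and all costs, $\min\{K-3,2k-1\}\le d^*\le\min\{K-1,2k-1\}$. In particular, if $c_e+c_1>1$ and $K\ge2k+2$, then
\[
d^*=2\left\lfloor\frac{c_1}{c_e+c_1-1}\right\rfloor-1 .
\]
\end{corollary}

For example, with $c_1=1$ and $c_e=0.3$, five server scores are necessary and sufficient for every $K\ge8$. In the binary setting of~\cite{ws}, with $y\in\{-1,+1\}$ and scalar $e$, the loss~\eqref{eq:full} reads
\[
\ind_{m\ne y}\,h(2r)+c_e\,h(ye-r)+(c_e+c_1)\,h(-ye-r).
\]
Decisions are made from the signs of $r$ and $e$, as they are there. No estimate of the client's error rate is needed, and~\eqref{eq:excess} covers approximate minimizers as well as exact ones.

The small dimension has a price: the locations $u_i$ range over an interval of length about $K$. Some polynomial growth of this kind cannot be avoided. Suppose a surrogate on $\R^{d+1}$ satisfies~\eqref{eq:point} and is $G$-Lipschitz, and each $\LS(\cdot,\cdot,y,K)$ has a minimizer of norm at most $\rho$. Let $\kappa=\min\{c_1,1-c_e\}$. For $y<K$, inequality~\eqref{eq:point} at the point mass on $(y,K)$ forces action $y$ on the open ball of radius $\kappa/G$ around that minimizer. These balls are disjoint, so comparing volumes gives $K-1\le(1+\rho G/\kappa)^{d+1}$.

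\section{Application to Classification with Abstention}

The abstain loss with cost $\alpha\in(0,1)$ charges $\ind_{j\ne y}$ for predicting $j$ and $\alpha$ for abstaining. Let $D(K,\alpha)$ be its convex calibration dimension~\cite{ra}. This is the least $D$ for which some nonnegative convex surrogate on a convex subset of $\R^D$ satisfies~\eqref{eq:cal}, where now \emph{any} map from scores to actions is allowed.

\begin{theorem}\label{thm:abstain}
For all $K\ge2$ and $\alpha\in(0,1)$,
\[
\min\left\{K-1,\ 2\left\lceil\frac1{1-\alpha}\right\rceil-2\right\}\le D(K,\alpha)\le\min\left\{K-1,\ 2\left\lfloor\frac1{1-\alpha}\right\rfloor\right\}.
\]
The two sides agree whenever $1/(1-\alpha)$ is not an integer. The lower bound is also attained at $\alpha=1/2$. In particular, $D(K,\alpha)=2$ for all $K\ge3$ and $0<\alpha\le1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:abstain}. The case $\alpha=1/2$, which is the main case of~\cite{rta}, needs a separate construction in the plane, given in Appendix~\ref{app:half}. The authors of~\cite{rta} suspected that costs above $1/2$ are fundamentally harder. Theorem~\ref{thm:abstain} confirms this in terms of dimension: for $K\ge5$, the dimension jumps from $2$ to $4$ as $\alpha$ passes $1/2$.

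\section{Conclusion}

A rejector and a server can be trained with one smooth convex loss that needs no information about the distribution. When $c_e+c_1>1$ and there are many classes, the costs alone determine the least number of server scores. When $c_e+c_1\le1$, nearly one score per class is required.

Two gaps of size at most two remain: $d^*$ for $K<2k+2$, and $D(K,\alpha)$ when $1/(1-\alpha)$ is an integer at least $3$. Our guarantees compare with the Bayes risk, and we have run no experiments. Fewer scores need not mean easier learning within a restricted model class, and the constant $\Lambda$ is large when $\tau$ is just above $1/(k+1)$. The trade-off between dimension and conditioning is a natural next question.

\appendix

\subsection{Key assumptions}\label{app:assume}
\begin{enumerate}
\item The costs $c_e$ and $c_1$ are known, and the client's prediction is observed on training examples. At test time the rejector and the server see only $X$.
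\item Theorem~\ref{thm:upper} allows any joint law of $(X,Y,M)$. It does not use the Markov condition $Y\to X\to M$ of~\cite{ws}. Theorem~\ref{thm:lower} uses only a constant client, so it also holds under that condition.
\item Besides standard facts of analysis, we use the following theorem.
\end{enumerate}

\noindent\textbf{Topological Radon theorem}~\cite{bb}. \emph{If $N\ge2$ and $F\colon\simp_N\to\R^{N-2}$ is continuous, then $F(\lambda)=F(\lambda')$ for some $\lambda,\lambda'\in\simp_N$ with disjoint supports.}

\subsection{Proof of the dimension bound (Theorem~\ref{thm:lower})}\label{app:lower}

We begin with a lemma that holds for any finite set of actions. Let $L_1,\dots,L_K$ be nonnegative convex functions on a convex set $U$, and let $v\mapsto a(v)$ be a map to actions with which they are calibrated. For $\eta\in\simp_K$, write $\Phi_\eta=\sum_y\eta_yL_y$ and $H(\eta)=\inf_U\Phi_\eta$. Call $v$ \emph{$\epsilon$-optimal} for $\eta$ if $\Phi_\eta(v)<H(\eta)+\epsilon$.

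\begin{lemma}\label{lem:select}
The following statements hold.
\begin{enumerate}
\item[(a)] $H$ is continuous. Suppose $\eta^n\to\eta$, $\epsilon_n\to0$, and $v_n$ is $\epsilon_n$-optimal for $\eta^n$. Then $\Phi_\eta(v_n)\to H(\eta)$, and $a(v_n)$ is optimal for $\eta$ for all large $n$.
\item[(b)] Let $T\subseteq\simp_N$ be compact and $\eta\colon T\to\simp_K$ continuous. Let $U_0\subseteq U$ be convex, with $\inf_{U_0}\Phi_{\eta(\lambda)}=H(\eta(\lambda))$ for all $\lambda\in T$. Then for each $\epsilon>0$ there is a continuous $f_\epsilon\colon T\to U_0$ such that $f_\epsilon(\lambda)$ is $\epsilon$-optimal for $\eta(\lambda)$ for all $\lambda$.
\item[(c)] Suppose that each $f_\epsilon$ in (b) takes the same value at two points of $T$ with disjoint supports. Then there are $\lambda,\lambda'\in T$ with disjoint supports and an action in $a(U_0)$ that is optimal for both $\eta(\lambda)$ and $\eta(\lambda')$.
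\end{enumerate}
\end{lemma}

\begin{proof}
(a) As an infimum of linear functions, $H$ is upper semicontinuous. If $\eta^n\to\eta$, there are numbers $t_n\ge0$ with $t_n\to1$ and $\eta^n\ge t_n\eta$ in every coordinate. Since the $L_y$ are nonnegative, $\Phi_{\eta^n}\ge t_n\Phi_\eta$. This gives $H(\eta^n)\ge t_nH(\eta)$, so $H$ is continuous. It also gives $t_n\Phi_\eta(v_n)\le H(\eta^n)+\epsilon_n$, so $\Phi_\eta(v_n)\to H(\eta)$. The last claim follows from~\eqref{eq:cal}.

(b) For $v\in U_0$, the set of $\lambda$ such that $v$ is $\epsilon$-optimal for $\eta(\lambda)$ is open in $T$ by (a). These sets cover $T$. Choose a finite subcover, indexed by points $v_i$, and a partition of unity $(\chi_i)$ subordinate to it. By convexity, $f_\epsilon(\lambda)=\sum_i\chi_i(\lambda)v_i$ has the required property.

(c) Take $\epsilon=1/n$, and let $v_n$ be the common value at $\lambda_n$ and $\lambda_n'$. Pass to a subsequence on which both supports and the action $a(v_n)$ are constant and both sequences converge. The limits have disjoint supports. Now apply (a) to each sequence.
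\end{proof}

To prove the theorem, fix $M=K$, so that a law $p$ is determined by $\eta\in\simp_K$, and set $L_y=\LS(\cdot,\cdot,y,K)$. Let $N=\min\{K-1,2k+1\}$, and regard $\simp_N$ as the set of laws supported on the first $N$ labels. We must show $d\ge N-2$. Suppose instead that $d\le N-3$.

\subsubsection{When $\tau\le0$}
Take $T=\simp_N$, $\eta(\lambda)=\lambda$ and $U_0=U$. Action $0$ costs $1$, while a most likely label costs less than $c_e+c_1\le1$. So every optimal action lies in $\supp\lambda$. The maps $f_\epsilon$ take values in a space of dimension $d+1\le N-2$, so the Radon theorem verifies the hypothesis of Lemma~\ref{lem:select}(c). The resulting action lies in two disjoint supports, a contradiction.

\subsubsection{When $\tau>0$}
Let $T=\{\lambda\in\simp_N:|\supp\lambda|\le k\}$. For $\lambda\in T$, define
\[
\theta=\frac{c_e+c_1}{1+c_1\max_j\lambda_j},\qquad \eta(\lambda)=\theta\lambda+(1-\theta)\delta_K .
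\]
Since $\max_j\lambda_j\ge1/k\ge\tau$, we have $0<\theta\le1$. The map $\eta$ is continuous. The costs under $\eta(\lambda)$ are
\begin{align*}
C(0)&=\theta,\\
C(j)&=c_e+c_1-c_1\theta\lambda_j=\theta+c_1\theta\big(\max_i\lambda_i-\lambda_j\big)\qquad(j<K),\\
C(K)&=c_e+c_1\theta=\theta+(1-\theta)c_e+\theta(c_e+c_1-1)>\theta .
\end{align*}
Hence the optimal actions are $0$ and the labels that maximize $\lambda_j$.

We claim that $U_0=U\cap\{r=0\}$ satisfies the hypothesis of Lemma~\ref{lem:select}(b). Fix $\lambda\in T$, a label $j$ maximizing $\lambda_j$, and $\epsilon>0$. For $0<t<1$, action $0$ is the only optimal action for $(1-t)\eta(\lambda)+t\delta_K$. By calibration, all sufficiently near-optimal points for this law have $r>0$. For $(1-t)\eta(\lambda)+t\delta_j$, action $j$ is strictly better than $0$ because $c_e<1$, so all sufficiently near-optimal points have $r\le0$. Letting $t\to0$ and using Lemma~\ref{lem:select}(a), we obtain two $\epsilon$-optimal points for $\eta(\lambda)$, one with $r>0$ and one with $r\le0$. The segment between them contains a point with $r=0$, which is $\epsilon$-optimal by convexity. This proves the claim.

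We therefore have continuous maps $f_\epsilon\colon T\to U_0$. Since $d\le N-3$, we may view $U_0$ as a subset of $\R^{N-3}$. Extend $f_\epsilon$ to a continuous map $\bar f_\epsilon\colon\simp_N\to\R^{N-3}$ by the Tietze theorem, and set
\[
F(\lambda)=\big(\bar f_\epsilon(\lambda),\ \operatorname{dist}(\lambda,T)\big)\in\R^{N-2}.
\]
By the Radon theorem, $F(\lambda)=F(\lambda')$ for two points with disjoint supports. Since $N\le2k+1$, one of the supports has at most $k$ elements, so that point lies in $T$. The last coordinate of $F$ shows that the other point lies in $T$ too. Thus $f_\epsilon(\lambda)=f_\epsilon(\lambda')$.

Lemma~\ref{lem:select}(c) now gives an action in $a(U_0)$ that is optimal at two points of $T$ with disjoint supports. This action is not $0$, because $r=0$ on $U_0$. It therefore belongs to both supports, a contradiction.\qed

\subsection{Proof of the calibration of the surrogate loss (Theorem~\ref{thm:upper})}\label{app:upper}

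We treat~\eqref{eq:short} first. Put $s_0=kr$ and $s_i=w_i-r$ for $i\in[k]$. This is a linear bijection from the pairs $(r,w)$ onto $\{s\in\R^{k+1}:\sum_{i=0}^ks_i=0\}$. The \emph{chosen slot} is $i=0$ if $r>0$, and otherwise it is the slot picked by the decoder. Since $\max_iw_i\ge0$, the chosen slot always has $s_i\ge0$. If the chosen slot is $i\ge1$ and its label is $a$, then $|u_i-y|\ge1/2$ for every label $y\ne a$, so
\begin{equation}\label{eq:off}
b(u_i-y)=0\qquad\text{for all }y\in[K]\setminus\{a\}.
\end{equation}

\subsubsection{Smoothness, convexity and the upper bound}
The functions $h$, $b$ and $A_i$ are $C^\infty$, have bounded first and second derivatives, and do not depend on $K$. This proves smoothness and part 3.

For convexity it suffices to consider $(s,z)\mapsto c_1h(s-b(z))+A_i(z)$. With $h'$ and $h''$ evaluated at $s-b(z)$, its second derivative in the direction $(\sigma,\zeta)$ is
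\[
c_1h''\cdot\big(\sigma-b'(z)\zeta\big)^2+\big(A_i''(z)-c_1h'\,b''(z)\big)\zeta^2 .
\]
The first term is nonnegative. For the second, note that $A_i''(z)\ge2\Gamma(1+z^2)^{-3/2}$. If $|z|\le1/2$, this is at least $\Gamma\ge c_1h'b''(z)$. If $|z|>1/2$, then $b''(z)=0$. So the second term is nonnegative as well.

Since $\int_{-\infty}^zg(8t+1)\,dt\ge z_+$, we have $A_i\ge0$, and every term of~\eqref{eq:short} is nonnegative. The chosen slot has $h(s_i)\ge1$. By~\eqref{eq:off}, its terms alone sum to at least $L(a(r,e),y,m)$. This proves part 1.

\subsubsection{The pointwise bound}
Fix $p$ and write $C=C_p$. Then $\Phi_p=\sum_{l=0}^k\phi_l$, where
\[
\phi_0=C(0)\,h(s_0),\qquad
\phi_l=c_eh(s_l)+\sum_y\eta_y\Big[c_1h\big(s_l-b(u_l-y)\big)+A_l(u_l-y)\Big]\quad(l\ge1).
\]
Fix a point $(s,u)$ with chosen slot $i$ and action $a$. We may assume that $\Delta:=C(a)-\min C$ is positive. It is enough to find another point at which $\Phi_p$ is smaller by at least $\Delta$.

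Because $s_i\ge0$, we have $h'=1$ on $[s_i-1,s_i]$. Together with~\eqref{eq:off} and $h'\ge0$, this shows that
\begin{equation}\label{eq:gain}
\text{replacing $s_i$ by $s_i-1$ decreases $\phi_i$ by at least $C(a)$.}
\end{equation}
For $l\ne i$, a \emph{transfer to $l$} decreases $s_i$ by one and increases $s_l$ by one. It preserves the constraint on $s$. There are three cases.

\emph{Case 1: $s_l\le-3$ for some $l$.} Then $l\ne i$. By~\eqref{eq:h} and $b\ge0$, increasing $s_l$ by one leaves $\phi_l$ unchanged. So a transfer to $l$ decreases $\Phi_p$ by at least $C(a)\ge\Delta$.

\emph{Case 2: action $0$ is optimal.} Then $i\ne0$. Increasing $s_0$ by one increases $\phi_0$ by at most $C(0)$. So a transfer to $0$ decreases $\Phi_p$ by at least $C(a)-C(0)=\Delta$.

\emph{Case 3: all $s_l>-3$, and action $0$ is not optimal.} The $s_l$ sum to zero, so all $s_l<3k$. Let $j$ be an optimal label. By~\eqref{eq:heavy}, $\eta_j>\tau$. The interval
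\[
\big[\,P(Y<j)+\gamma/2,\ \ P(Y\le j)-\gamma/2\,\big]
\]
lies in $(0,1)$ and has length $\eta_j-\gamma>1/(k+1)$. It therefore contains $l/(k+1)$ for some $l\in[k]$.

Suppose first that $|u_l-j|\le1/4$. Then slot $l$ decodes to $j\ne a$, so $l\ne i$. Also $b(u_l-j)=3k+3$, so $h(t-b(u_l-j))=0$ for all $t\le s_l+1$. Increasing $s_l$ by one thus increases $\phi_l$ by at most $c_e+c_1(1-\eta_j)=C(j)$. By~\eqref{eq:gain}, a transfer to $l$ decreases $\Phi_p$ by at least $\Delta$.

Suppose next that $|u_l-j|>1/4$. Hold $s$ fixed and regard $\phi_l$ as a function of its location $t$. Then
\[
\frac{\partial\phi_l}{\partial t}=\Lambda\left(\E\,g\big(8(t-Y)+1\big)-\frac l{k+1}\right)+Q(t),\qquad |Q(t)|\le c_1\|b'\|_\infty+2\Gamma .
\]
The expectation is at least $P(Y\le j)$ for $t\ge j$, and at most $P(Y<j)$ for $t\le j-1/8$. By the choice of $l$ and $\Lambda$,
\[
\frac{\partial\phi_l}{\partial t}\ge8(c_e+c_1)\quad(t\ge j),\qquad
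\frac{\partial\phi_l}{\partial t}\le-8(c_e+c_1)\quad(t\le j-1/8).
\]
Moving $u_l$ a distance $1/8$ toward $j$ therefore decreases $\Phi_p$ by at least $c_e+c_1$. Since $\tau>0$, we have $c_e+c_1>1$, and hence $c_e+c_1\ge C(a)\ge\Delta$. This proves~\eqref{eq:point} for the loss~\eqref{eq:short}.

\subsubsection{The loss with one slot per label}
For~\eqref{eq:full}, put $s_0=Kr$ and $s_j=w_j-r$. Then $\LS=\sum_{l=0}^KL(l,y,m)h(s_l)$ with $\sum_ls_l=0$, and the action $a$ that is taken has $s_a\ge0$. Part 1 follows from~\eqref{eq:h}. If $a$ is not optimal, a transfer from $a$ to an optimal action decreases $\Phi_p$ by at least $C(a)-\min C$, which proves~\eqref{eq:point}.

\subsubsection{Calibration and excess risk}
There are finitely many actions, so~\eqref{eq:point} implies~\eqref{eq:cal}. Let $p_x$ be the law of $(Y,M)$ given $X=x$. Fix a dense sequence in the score space and, for each $x$, select its first point that is within $\epsilon$ of minimizing $\Phi_{p_x}$. Such a point exists by continuity, and the selection is measurable. It follows that $R_{\mathrm S}^*=\E\inf\Phi_{p_X}$. Likewise $R^B=\E\min_aC_{p_X}(a)$. Taking expectations in~\eqref{eq:point} gives~\eqref{eq:excess}.\qed

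\subsection{Proof of the bounds for abstention (Theorem~\ref{thm:abstain})}\label{app:abstain}

For the upper bound, divide the abstain loss by $\alpha$. The result is~\eqref{eq:loss} with $c_e=0$, $c_1=1/\alpha$, and $\ind_{m\ne y}$ replaced by $1$. Here $\tau=1-\alpha$. Make the same replacement in~\eqref{eq:short}. Appendix~\ref{app:upper} uses only that the loss of action $0$ lies in $[0,1]$, so it yields a calibrated convex surrogate of total dimension $2\lfloor1/(1-\alpha)\rfloor$. Moreover, every loss with $K$ labels has convex calibration dimension at most $K-1$~\cite{ra}, by least squares estimation of $K-1$ class probabilities.

For the lower bound, let $q=\lceil1/(1-\alpha)\rceil-1\ge1$ and $N=\min\{K,2q+1\}$. Suppose there is a calibrated convex surrogate of dimension at most $N-2$. Apply Lemma~\ref{lem:select} and the Radon theorem with $T=\simp_N$, $\eta(\lambda)=\lambda$ and $U_0=U$. We obtain an action that is optimal for two laws with disjoint supports. One of the supports has at most $q$ labels, so that law has a label of probability at least $1/q>1-\alpha$, and abstaining is not optimal for it. The common action is thus a most likely label of both laws, which is impossible. Hence $D(K,\alpha)\ge N-1$.

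At $\alpha=1/2$ and $K=2$, both bounds equal $1$. It remains to show that $D(K,1/2)\le2$ for $K\ge3$.

\subsection{Proof for abstention cost $1/2$}\label{app:half}

\subsubsection{Construction}
Let $v_1,\dots,v_K$ be the vertices of a regular polygon on the unit circle, and let $V$ be their convex hull. For $\beta\in(0,1)$, put $\omega_y(u)=\langle v_y,u\rangle-1+\beta$. Choose $\beta$ so small that the \emph{caps} $\{u\in V:\omega_y(u)\ge-\beta\}$ are pairwise disjoint. This is possible because the cap of $y$ shrinks to $v_y$ as $\beta\to0$. Then $\omega_y(v_y)=\beta$, and $\omega_y(v_j)<-\beta$ for $j\ne y$.

For $u$ with $\omega_y(u)<\beta$, let
\[
z=v_y+\frac{\beta\,(u-v_y)}{\beta-\omega_y(u)},\qquad \nu=\frac{z-v_y}{\|z-v_y\|}.
\]
Thus $z$ is the point where the ray from $v_y$ through $u$ meets the line $\omega_y=0$. For $j\ne y$, define
\[
\mu_{jy}(u)=\frac{\|z-v_y\|}{\beta}\left(1+\left\langle\nu,\frac{z-v_j}{\|z-v_j\|}\right\rangle\right).
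\]
This function is smooth and nonnegative on the half-plane $\omega_y<\beta$, and it is constant along rays from $v_y$. For $0<\epsilon\le\beta/2$, define the convex compact set $U_\epsilon=\{u\in V:\omega_y(u)\le\epsilon\text{ for all }y\}$ and the losses
\[
L_j(u)=\|u-v_j\|+\frac1{2\epsilon}\sum_{y\ne j}\big(\xi_{jy}(u)\big)_+^2,\qquad \xi_{jy}=\omega_y+\epsilon\mu_{jy},\qquad u\in U_\epsilon .
\]
We predict $y$ if $\omega_y(u)>0$, which holds for at most one $y$, and abstain otherwise.

Let $B$ bound all the $\mu_{jy}$ and their first two derivatives on $U_{\beta/2}$, and require $\epsilon B<\beta/2$. If $u\in U_\epsilon$ and $\xi_{jy}(u)\ge0$, then $\omega_y(u)>-\beta/2$, so $u$ lies in the cap of $y$. In particular, at most one term of the sum is nonzero at any point.

\subsubsection{Convexity}
At a point of $U_\epsilon$ where $\xi=\xi_{jy}>0$, the Hessian of $L_j$ is
\[
\frac{nn^\top}{\|u-v_j\|}+\frac1\epsilon\nabla\xi\,\nabla\xi^\top+\xi\,\nabla^2\mu_{jy},
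\]
where $n$ is a unit vector orthogonal to $u-v_j$. Here $\|u-v_j\|\le2$, $1/\epsilon\ge1$, $\nabla\xi=v_y+O(\epsilon)$ and $\xi\le(1+B)\epsilon$. So the Hessian dominates $\frac12nn^\top+v_yv_y^\top-O(\epsilon)I$, with a constant depending only on $B$. Moreover,
\[
|\det(n,v_y)|=\frac{\omega_y(u)-\omega_y(v_j)}{\|u-v_j\|}\ge\frac\beta4 .
\]
The matrix $\frac12nn^\top+v_yv_y^\top$ has trace $3/2$ and determinant at least $\beta^2/32$, so its eigenvalues are at least $\beta^2/48$. Fix $\epsilon$ small enough that the Hessian is positive semidefinite at all such points, and write $U=U_\epsilon$.

Along any segment in $U$, the derivative of $L_j$ is Lipschitz. Almost everywhere on the segment, the second derivative is given either by the Hessian above or by the Hessian of $\|u-v_j\|$. It is therefore nonnegative, and $L_j$ is convex on $U$.

\subsubsection{Location of the minimizers}
Let $z\in U$ satisfy $\omega_y(z)=0$, and let $\nu$ be as above. We check that $z\pm t\nu\in U$ for small $t>0$. Write $z=v_y+\sum_{j\ne y}\lambda_j(v_j-v_y)$ with $\lambda_j\ge0$. Applying $\omega_y$ shows that $\sum_{j\ne y}\lambda_j<1/2$, so small moves along the ray stay in $V$. All the constraints $\omega_{y'}\le\epsilon$ are strict at $z$, so these moves stay in $U$.

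Near $z$ we have $L_y(u)=\|u-v_y\|$, so $\partial_\nu L_y(z)=1$. For $j\ne y$, use $\xi_{jy}(z)=\epsilon\mu_{jy}(z)\ge0$, $\partial_\nu\mu_{jy}(z)=0$ and $\partial_\nu\omega_y=-\beta/\|z-v_y\|$ to get
\[
\partial_\nu L_j(z)=\left\langle\nu,\frac{z-v_j}{\|z-v_j\|}\right\rangle-\frac{\beta\,\mu_{jy}(z)}{\|z-v_y\|}=-1 .
\]
Hence $\Phi_\eta=\sum_j\eta_jL_j$ satisfies $\partial_\nu\Phi_\eta(z)=2\eta_y-1$. If $\eta_y\ne1/2$, no minimizer of $\Phi_\eta$ lies on the line $\omega_y=0$.

The set of minimizers is nonempty and convex, so for $\eta_y\ne1/2$ the function $\omega_y$ has a single nonzero sign on it. This sign is locally constant in $\eta$, because $U$ is compact and limits of minimizers for $\eta^n\to\eta$ are minimizers for $\eta$. The sign is therefore constant on each of the convex sets $\{\eta:\eta_y>1/2\}$ and $\{\eta:\eta_y<1/2\}$.

To identify the two signs, take $\eta=\delta_j$. Given $u\in U$ with $\omega_j(u)\le0$, let $u'$ be the point of the segment $[u,v_j]$ with $\omega_j(u')=\epsilon$. It lies in the cap of $j$, so $u'\in U$ and
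\[
L_j(u')=\|u'-v_j\|<\|u-v_j\|\le L_j(u).
\]
Thus every minimizer of $L_j$ has $\omega_j>0$, and hence $\omega_y<0$ for $y\ne j$. We conclude that at every minimizer of $\Phi_\eta$,
\[
\omega_y>0\ \text{ if }\eta_y>1/2,\qquad \omega_y<0\ \text{ if }\eta_y<1/2 .
\]

\subsubsection{Calibration}
If label $y$ is not optimal, then $\eta_y<1/2$. The compact set $U\cap\{\omega_y\ge0\}$ then contains every point that predicts $y$, and it contains no minimizer. If abstaining is not optimal, then $\eta_y>1/2$ for some $y$. The compact set $U\cap\{\omega_y\le0\}$ then contains every point that abstains, and it contains no minimizer. In each case the minimum of the continuous function $\Phi_\eta$ on that set exceeds its minimum on $U$. This is~\eqref{eq:cal}, and the proof of Theorem~\ref{thm:abstain} is complete.\qed

\end{document}
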